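# DR-Submodular Maximization with Stochastic Biased Values: Tight Quantum and Classical Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much quantum acceleration survives in DR-submodular maximization when function values have noise of standard deviation $\sigma$ and adversarial bias $\beta$. We treat monotone functions over arbitrary convex sets and non-monotone functions over the box, with no Lipschitz or smoothness bound. The target is any fixed ratio just below the optimal $1-1/e$ or $1/2$, with additive error $\epsilon$. Up to logarithmic factors, the quantum query complexity is $1+d(\sigma+\beta)/\epsilon$ in dimension $d$. This holds until $\beta$ reaches about $\epsilon/\sqrt d$, beyond which superpolynomially many queries are necessary. For errors that are at least inverse polynomial, the classical complexity is $d+d^2\sigma^2/\epsilon^2$. The speedup is therefore exponential for errors up to $\epsilon/d$, and it decays to quadratic at $\epsilon/\sqrt d$. The main tool is a quantum gradient estimator that works even when the bias is much larger than the signal of a coordinate. Its cost is linear in the ratio of the two.

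## 1 Introduction

Continuous DR-submodular maximization models diminishing returns in problems such as influence maximization and resource allocation. With exact oracles, continuous greedy gives the ratio $1-1/e$ for monotone functions (Calinescu et al., 2011; Bian et al., 2017). Double greedy gives $1/2$ for non-monotone functions over the box (Buchbinder et al., 2015; Niazadeh et al., 2020). Both ratios are optimal (Vondrák, 2013). In applications, however, values come from simulations or fitted models, so they are noisy and biased.

Chen et al. (2026) developed an analysis for stochastic biased gradients and combined it with the gradient algorithm of Jordan (2005). For smooth functions they obtained quantum zero-order methods with $O(\epsilon^{-1})$ iterations, against $O(\epsilon^{-3})$ for their classical ones. This compares two upper bounds. Their quantum oracle is also deterministic and, with the other parameters fixed, must be accurate to about $d^{-2}$. Jiang et al. (2026) then proved exponential speedups for unconstrained submodular set functions and for cardinality bounds linear in the ground set. Their oracle is exact.

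Inexact oracles have been studied in neighboring problems. Gilyén et al. (2019) and Ozgul et al. (2025) estimate gradients of smooth functions from stochastic quantum oracles. Augustino et al. (2025) minimize convex functions with a number of queries polylogarithmic in $d$, at bias about $d^{-3}$ in the smooth case and $d^{-4.5}$ otherwise. Gong et al. (2022) and Chakrabarti et al. (2025) tolerate more bias using polynomially many queries. Classically, the scale $d^{-1/2}$ appears as a barrier in Horel & Singer (2016) and Risteski & Li (2016). To our knowledge, the quantum cost of noise and bias in DR-submodular maximization was unknown.

**Table 1:** Query complexity up to logarithmic factors (Theorems 3–5). The first three rows have matching upper and lower bounds and assume $\beta\le\epsilon/\tilde O(\sqrt d)$. The classical lower bound $d$ assumes $\sigma+\beta\ge\epsilon/\mathrm{poly}(d)$.

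| Oracle error | Quantum | Classical | Speedup |
|---|---|---|---|
| $\sigma+\beta\le\epsilon/d$ | $1$ | $d$ | exponential |
| $\epsilon/d\le\sigma+\beta\le\epsilon/\sqrt d$ | $d(\sigma+\beta)/\epsilon$ | $d$ | at least quadratic |
| $\sigma\ge\epsilon/\sqrt d$ | $d\sigma/\epsilon$ | $d^2\sigma^2/\epsilon^2$ | quadratic |
| $\beta\gg\epsilon/\sqrt d$ | $e^{\Omega(d\beta^2/\epsilon^2)}$ | $e^{\Omega(d\beta^2/\epsilon^2)}$ | |

**Contribution.** Our results are as follows:

- We give a quantum algorithm with $\tilde O(1+d(\sigma+\beta)/\epsilon)$ queries, and a lower bound that matches it jointly in $d,\sigma,\beta$ and $\epsilon$.
- We give a quantum estimator that finds all marginal gains to accuracy $\eta$ with $\tilde O(1+(\sigma+\beta)/\eta)$ queries, up to a small relative error and an error vector of Euclidean norm $\tilde O(\beta)$.
- We determine the classical complexity in the same model, so the speedups in Table 1 hold against every classical algorithm.

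**Organization.** Section 2 defines the model. Section 3 reduces maximization to biased gradient estimates, and Section 4 implements those estimates. Section 5 gives the lower bounds and Section 6 concludes. All proofs are in the appendices.

## 2 Preliminary

This section fixes the setting and collects standard tools. Proofs are in Appendix A.

**DR-submodular Functions.** Throughout, $F:[0,1]^d\to[0,B]$ is continuously differentiable and DR-submodular, meaning that $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$. We write $\mathbf 1_i$ for a unit vector, $\vee,\wedge,\odot$ for the coordinatewise maximum, minimum and product, and $z_+=z\vee0$.

**Lemma 1.** *Let $x,y\in[0,1]^d$ and $\delta\in(0,1)$.*

1. *If $x\le y$, then $\langle\nabla F(y),y-x\rangle\le F(y)-F(x)\le\langle\nabla F(x),y-x\rangle$.*
2. *Both $F(x\vee\delta\mathbf 1)$ and $F(x\wedge(1-\delta)\mathbf 1)$ are at least $(1-\delta)F(x)$.*
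3. *If $F$ is monotone, then $\bar F(u)=F(u\wedge\mathbf 1)$ is monotone and has diminishing returns on $\mathbb R^d_{\ge0}$. Moreover, $\bar F(u+z)-\bar F(u)\le\langle\nabla F(x),z\rangle$ for $u\ge x$ and $z\ge0$.*

**Problem Setting.** Let $\mathcal C\subseteq[0,1]^d$ be a known nonempty compact convex set, and let $\mathrm{OPT}=F(x^*)=\max_{\mathcal C}F$. We study two problems:

- **(M)** $F$ is monotone, $\mathcal C$ is arbitrary, and $\alpha=1-1/e$.
- **(U)** $F$ need not be monotone, $\mathcal C=[0,1]^d$, and $\alpha=1/2$.

Given $0<\delta\le1/100$ and $0<\epsilon\le B$, an algorithm must return, with probability at least $9/10$, a point $x\in\mathcal C$ with
$$F(x)\ge(\alpha-\delta)\mathrm{OPT}-\epsilon.\tag{1}$$
Unless stated otherwise, $\tilde O$ hides factors polynomial in $1/\delta$ and $\log(2dB/\epsilon)$.

**Oracle Setting.** A classical query at any $x\in[0,1]^d$ returns a fresh sample of a random variable $Y(x)$. The algorithm knows $B,\beta,\sigma$ and must work for every oracle that satisfies the following.

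**Assumption 1** (bounded bias). $|\mathbb EY(x)-F(x)|\le\beta$ for all $x$.

**Assumption 2** (bounded noise). $\operatorname{Var}Y(x)\le\sigma^2$ for all $x$.

A quantum query applies a unitary, controlled on $x$, with
$$|x\rangle|0\rangle\mapsto|x\rangle\sum_y\sqrt{\Pr[Y(x)=y]}\,|y\rangle|\mathrm{garbage}_{x,y}\rangle.$$
Inverse and controlled calls also count as queries. A reversible circuit for a deterministic approximation of $F$ is a special case. Answers lie in a finite set, and an algorithm uses finitely many query points of its choice. We count only queries.

We use the following theorem of Kothari & O'Donnell (2023). From $O(n)$ calls to such a unitary for a real random variable $Z$, one can estimate $\mathbb EZ$ within $\sqrt{\operatorname{Var}Z}/n$ with probability at least $2/3$.

**Boolean Functions.** For $f:\{0,1\}^m\to\mathbb R$, let $\Delta_jf(y)=f(y^{j\to1})-f(y^{j\to0})$. Expectations and norms of such functions use the uniform measure. Let $N_{A,\tau}f(y)=\mathbb Ef(y')$, where $y'$ is obtained by resampling each coordinate in $A$ independently with probability $\tau$. The next bound is standard (O'Donnell, 2014).

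**Lemma 2.** $\sum_{j\in A}\|\Delta_jN_{A,\tau}f\|_2^2\le\|f\|_2^2/\tau$.

## 3 Potential-Based Framework with Biased Gradients

This section specifies the gradient information that we need and shows how to optimize with it. Proofs are in Appendix B.

### 3.1 Gradient Estimates on a Box

Without smoothness, inexact values do not determine the gradient at a point. We ask instead for a vector that lies approximately between the gradients at two corners of a box.

**Definition 1.** *Let $x,r\ge0$ with $x+r\le\mathbf 1$, and let $G$ be the support of $r$. A vector $g\in\mathbb R^G$ is a $(\gamma,\eta,W)$-estimate on $[x,x+r]$ if there are $\xi$ and $w\ge0$ with $\|w\|_2\le W$ such that, for all $i\in G$,*
$$r_i\partial_iF(x+r)\le\xi_i\le r_i\partial_iF(x),\qquad|g_i-\xi_i|\le\gamma|\xi_i|+\eta+w_i.$$

Further queries can reduce $\gamma$ and $\eta$. The vector $w$ is the part of the error caused by bias.

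### 3.2 DR-submodular Maximization with Gradient Estimates

**Theorem 1.** *There is $\Gamma=\tilde O(1)$, depending only on $d$ and $\delta$, with the following property. If $W\le\epsilon/(\Gamma\sqrt d)$, then (M) and (U) have classical algorithms that access $F$ only through $(\gamma,\eta,W)$-estimates and achieve (1) with probability at least $19/20$.*

*The requests are divided among levels $L=1,2,4,\dots,L_*$, where $L_*\le2+\Gamma dW/\epsilon$. At level $L$ there are at most $\Gamma L$ requests, with supports of total size at most $\Gamma d$. Each has $\gamma\ge1/\Gamma$ and $\epsilon L/(\Gamma d)\le\eta\le\epsilon$.*

We describe the algorithm for (M). If the optimum is sparse, a small perturbation of all coordinates produces a signal that the bias can hide. Level $L$ therefore perturbs a random $1/L$ fraction of the coordinates by $L$ times as much. All levels are needed, because $F$ may be concave in a single coordinate.

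Replace $\mathcal C$ by its down-closure, which preserves $\mathrm{OPT}$, and discard the coordinates that vanish on $\mathcal C$. Let $c$ maximize $\sum_i\log c_i$ over $\mathcal C$. The optimality condition for this proportionally fair point is
$$\sum_iv_i/c_i\le d\qquad(v\in\mathcal C).\tag{2}$$
For a large absolute constant $C_0$, set
$$\ell=\lceil C_0\log(2d/\delta)\rceil,\quad a=\frac\delta{2\ell},\quad T=\Big\lceil\frac{2\ell^2}{\delta^3}\Big\rceil,\quad\rho=\frac\delta{20(T+1)\ell},$$
$$x_0=\delta c,\quad b=\rho x_0,\quad d'=\frac d{\rho\delta},\quad\epsilon_1=\frac{\delta\epsilon}{T+1},\quad\epsilon_2=\frac{\delta\epsilon_1}{2\ell}.$$
Let $L_*$ be the least power of two that is at least $\max\{1,Wd'/\epsilon_2\}$.

Introduce a variable $v_j$ for each pair $j=(i,L)$ with $Lb_i\le1$, and write $\bar v_i=\sum_Lv_{i,L}$. Define
$$P=\{v\ge0:\ \bar v\in\mathcal C,\ \ v_{i,L}\le Lb_i\text{ for }L<L_*\},\qquad U_j=\max_{v\in P}v_j>0.$$
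For $q\ge0$, the potential function is the Tsallis-type regularization
$$\Psi(q)=\max_{v\in P}\sum_jq_jU_j^{a}v_j^{1-a}.\tag{3}$$

**Algorithm 1.** For $t=0,\dots,T$:

1. For each level $L$, assign the coordinates with $Lb_i\le1$ independently and uniformly to $L$ groups. For a group $G$, let $r_G$ equal $\delta Lb$ on $G$ and zero elsewhere.
2. For each group, request a $(\delta,\epsilon_2L/d',W)$-estimate $g$ on $[x_t,x_t+r_G]$. Set $\hat q^t_{i,L}=(g_i)_+/(\delta Lb_i)$ for $i\in G$.
3. Set $q^t=\hat q^0\wedge\dots\wedge\hat q^t$. If $t<T$, let $v^t$ attain $\Psi(q^t)$ and set $x_{t+1}=x_t+\frac{1-2\delta}T\bar v^t$.

Return a point of the original feasible set that dominates $x_T$.

Every $x_t$ lies in $(1-\delta)\mathcal C$, so every requested box lies in the cube.

## 4 Zero-Order Algorithms with Gradient Estimation

We now implement Definition 1 from values. Proofs are in Appendix C.

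### 4.1 Quantum Zero-Order Algorithm

**Theorem 2.** *Let $\gamma,p\in(0,1)$ and $0<\eta\le B$. On any box with support size $m$, a quantum algorithm returns a $(\gamma,\eta,\tilde O(\beta))$-estimate with probability at least $1-p$, using*
$$\tilde O\big(1+(\sigma+\beta)/\eta\big)$$
*queries. Here $\tilde O$ hides factors polynomial in $1/\gamma$ and $\log(2mB/(\eta p))$.*

Like Jordan (2005), we put function values into phases. Like Jiang et al. (2026), we read marginal gains from single-qubit measurements of a Boolean phase state. The new difficulty is that resolving a gain $\eta$ requires multiplying values by about $1/\eta$. When $\beta\gg\eta$, the bias can then set the phases arbitrarily.

We average about $\beta/\eta$ independent random restrictions of the function, so that each contributes a small phase. The bias can still destroy the coherence of a qubit. Outside a small set of coordinates, however, it cannot rotate the qubit to a wrong angle while leaving it coherent. Coherence thus certifies the estimate.

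We smooth the function in the uncertified coordinates and repeat, doubling the smoothing rate each time. By Lemma 2, the number of such coordinates falls in inverse proportion to the rate. The variance added by smoothing therefore stays at $\tilde O(\beta^2+\eta^2)$, and quantum mean estimation evaluates the smoothed function at the stated cost.

**Theorem 3.** *There is $\Gamma'=\tilde O(1)$ such that, if $\beta\le\epsilon/(\Gamma'\sqrt d)$, then (M) and (U) can be solved with*
$$\tilde O\big(1+d(\sigma+\beta)/\epsilon\big)$$
*quantum queries.*

For smooth functions, Theorem 2 also gives ordinary gradients.

**Corollary 1.** *Fix $L_0,L_1,\zeta,p>0$. If $F$ is $L_0$-Lipschitz and $L_1$-smooth and $\beta\le1/\tilde O(\sqrt d)$, then $\tilde O(1+d(\sigma+\beta))$ quantum queries estimate $\nabla F(x)$ within Euclidean error $\zeta$ with probability at least $1-p$.*

This estimator can replace the one in Chen et al. (2026), including for non-monotone functions under constraints. It raises the admissible bias from about $d^{-2}$ to $d^{-1}$ at polylogarithmic cost, and to $d^{-1/2}$ at cost about $\sqrt d$.

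### 4.2 Classical Zero-Order Algorithm

Replacing the phase experiment with two-point sampling gives the classical counterpart.

**Theorem 4.** *The estimate in Theorem 2 can be computed with $\tilde O(m+(\sigma+\beta)^2/\eta^2)$ classical queries. Under the hypothesis of Theorem 3, (M) and (U) can be solved with $\tilde O(d+d^2\sigma^2/\epsilon^2)$ classical queries.*

## 5 Lower Bounds

The following bounds hold already for linear functions over a partition matroid polytope in (M), and for quadratic functions in (U). Proofs are in Appendix D.

**Theorem 5.** *Let $d\ge2$ and $B\ge100\epsilon$. For each of (M) and (U):*

1. *Every quantum algorithm needs $\Omega(1+d(\sigma+\beta)/\epsilon)$ queries.*
2. *Every classical algorithm needs $\Omega(d^2\sigma^2/\epsilon^2)$ queries. If $\sigma+\beta>0$, it also needs $\Omega\big(d/\log(2+\epsilon/(\sigma+\beta))\big)$ queries.*
3. *Every quantum algorithm needs $\Omega(e^{c_0d\beta^2/\epsilon^2})$ queries, for an absolute constant $c_0>0$.*

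The term $d\beta/\epsilon$ in part 1 holds for deterministic digital oracles. Thus a bias that costs classical algorithms only logarithmic factors can remove the exponential quantum speedup.

## 6 Conclusion

Up to logarithmic factors, quantum DR-submodular maximization costs $1+d(\sigma+\beta)/\epsilon$ queries throughout the range of bias in which (M) and (U) are tractable. The speedup remains exponential up to oracle error $\epsilon/d$ and is quadratic for large noise. We have not optimized the dependence on $\delta$ or bounded gate complexity. Our algorithms query infeasible points, and non-monotone functions under constraints other than the box are covered only through Corollary 1.

## A The Proofs for Section 2

*Proof of Lemma 1.* Since $\nabla F$ is nonincreasing, $F$ is concave along nonnegative directions. This gives part 1.

For part 2, write $x\vee\delta\mathbf 1=(1-\delta)x+\delta z$ with $z=x+(\delta\mathbf 1-x)_+/\delta$. Then $x\le z\le\mathbf 1$, so concavity and $F(z)\ge0$ give the first bound. Apply it to $F(\mathbf 1-\cdot)$ for the second.

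For part 3, the right derivative of $\bar F$ in coordinate $i$ is $\partial_iF(u\wedge\mathbf 1)$ if $u_i<1$, and zero otherwise. It is nonnegative, nonincreasing in $u$, and at most $\partial_iF(x)$ for $u\ge x$. Integrate one coordinate at a time. $\square$

*Proof of Lemma 2.* By Parseval, the left side is $\sum_S4k_S(1-\tau)^{2k_S}\hat f(S)^2$, where $k_S=|S\cap A|$. Now use $4ke^{-2\tau k}\le2/(e\tau)<1/\tau$. $\square$

## B Detailed Proofs for Section 3

Both algorithms always return feasible points, so we may assume $\mathrm{OPT}\ge\epsilon$. We prove the ratio $\alpha-O(\delta)$. Dividing $\delta$ by an absolute constant then gives Theorem 1.

### B.1 Monotone Functions over Convex Sets

Choose $\Gamma$ so that the hypothesis implies $W\le\epsilon_2/\sqrt{d'}$. Then $L_*\le2\sqrt{d'}$. Let $n$ be the number of pairs $(i,L)$. Since $d'=d\cdot\mathrm{poly}(\ell/\delta)$, a large enough $C_0$ ensures that the number of levels, $\ln(2n/\delta)$ and $\ln(24d/\delta)$ are all at most $\ell$. The claims about requests in Theorem 1 follow from the parameter choices.

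**Lemma 3.** *Let $v$ attain $\Psi(q)$. Then $\langle q,v'\rangle\le\Psi(q)$ for all $v'\in P$, and $\langle q,v\rangle\ge(1-2\delta)\Psi(q)$. If $0\le q'\le q$, then*
$$\langle q-q',v\rangle\le(\Psi(q)-\Psi(q'))/a.$$

*Proof.* Put $\phi_j(v)=U_j^av_j^{1-a}$. On $P$ we have $\phi_j(v)\ge v_j$, which gives the first claim.

With $\nu=\delta/(2n)$ we have $\nu^{-a}\le1+\delta$. Hence $\phi_j(v)\le\nu^{-a}\max\{v_j,\nu U_j\}\le(1+\delta)v_j+2\nu U_j$. Since $q_jU_j\le\Psi(q)$, summing gives $\Psi(q)\le(1+\delta)\langle q,v\rangle+\delta\Psi(q)$. This proves the second claim.

For the third, let $v'$ attain $\Psi(q')$, and consider only indices with $q_j>0$. These have $v_j>0$, since $z^{1-a}$ has infinite slope at zero. Optimality of $v$ in the direction $v'-v$ gives $\sum_jq_j\phi_j(v)v'_j/v_j\le\Psi(q)$. By Young's inequality, $sz^{1-a}\le(1-a)z+as$ for $s\in[0,1]$ and $z\ge0$. Therefore
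$$\Psi(q')=\sum_jq_j\phi_j(v)\frac{q'_j}{q_j}\Big(\frac{v'_j}{v_j}\Big)^{1-a}\le(1-a)\Psi(q)+a\sum_jq'_j\phi_j(v).$$
Rearrange and use $\phi_j(v)\ge v_j$. $\square$

**Estimation errors.** Fix an iteration with current point $x$. For $j=(i,L)$, let $G$ be the group containing $i$ at level $L$. Definition 1 gives
$$(1-\delta)\partial_iF(x+r_G)-e_j\le\hat q_j\le(1+\delta)\partial_iF(x)+e_j,\qquad e_j=\frac{\epsilon_2L/d'+w_j}{\delta Lb_i}.\tag{4}$$
We claim that
$$\langle e,v\rangle\le\epsilon_1\qquad(v\in P).\tag{5}$$
At level $L$, put $u_i=v_{i,L}/(Lb_i)$. By (2), $\|u\|_1\le d'/L$, so this level contributes at most $(\epsilon_2+\sum_iw_{i,L}u_i)/\delta$.

If $L<L_*$, then $\|u\|_\infty\le1$, and the $L$ groups give $\|w_{\cdot,L}\|_2\le W\sqrt L$. Thus $\sum_iw_{i,L}u_i\le W\sqrt L\sqrt{d'/L}\le\epsilon_2$. If $L=L_*$, the sum is at most $Wd'/L_*\le\epsilon_2$. Adding at most $\ell$ levels proves (5).

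**A comparator.** Let $v^\circ_{i,L}$ be the length of $[0,x_i^*]\cap[Lb_i,2Lb_i]$, with $2Lb_i$ replaced by $\infty$ when $L=L_*$. Then $\bar v^\circ=(x^*-b)_+$ and $v^\circ\in P$. Order the pairs lexicographically. For $j=(i,L)$, put
$$o_j=b+\sum_{(i',L')<j}v^\circ_{i',L'}\mathbf 1_{i'},\qquad m_j(y)=\bar F(y+o_j+v_j^\circ\mathbf 1_i)-\bar F(y+o_j).$$
Each $m_j$ is nonnegative and nonincreasing, and
$$\sum_jm_j(y)=\bar F(y+(b\vee x^*))-\bar F(y+b).\tag{6}$$
Since $b\le\rho x$, Lemma 1 gives $\langle\nabla F(x),b\rangle\le\rho F(x)\le\rho\,\mathrm{OPT}$. Hence
$$\sum_jm_j(x)\ge\mathrm{OPT}-F(x)-\rho\,\mathrm{OPT}.\tag{7}$$

Define the loss of $j$ as $(m_j(x)-v_j^\circ\partial_iF(x+r_G))_+$. Let $S$ contain each eligible coordinate at level $L$ independently with probability $1/L$, so that $G$ has the law of $S\cup\{i\}$. If $v_j^\circ>0$, then $(o_j)_i=Lb_i$, and so $r_S+o_j\ge r_{S\cup\{i\}}$. Lemma 1 then gives
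$$m_j(x+r_S)\le v_j^\circ\partial_iF(x+r_{S\cup\{i\}}),$$
which also holds when $v_j^\circ=0$. Thus the expected loss of $j$ is at most $\mathbb E[m_j(x)-m_j(x+r_S)]$.

These differences are nonnegative for pairs of every level. By (6) and monotonicity, the expected total loss at level $L$ is therefore at most
$$\mathbb E[\bar F(x+b+r_S)-\bar F(x+b)]\le\langle\nabla F(x),\mathbb Er_S\rangle\le\rho\,\mathrm{OPT}.$$
By Markov's inequality, with probability at least $19/20$ the total loss over all levels and iterations is at most $\delta\,\mathrm{OPT}$. Assume this event.

For $t'\le t$, we have $m_j(x_{t'})\ge m_j(x_t)$. By (4), $\hat q_j^{t'}v_j^\circ$ is at least $(1-\delta)m_j(x_t)$, minus the loss of $j$ and the term $e_jv_j^\circ$ from iteration $t'$. Take the minimum over $t'$, bound the largest error by the sum of the errors, and apply (5) and (7). This gives
$$\Psi_t:=\Psi(q^t)\ge\langle q^t,v^\circ\rangle\ge(1-4\delta)\mathrm{OPT}-F(x_t).\tag{8}$$

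**Progress.** Suppose $F(x_T)<(1-1/e)\mathrm{OPT}$, since otherwise we are done. Then (8) gives $\Psi_t\ge\mathrm{OPT}/4$ for all $t$. By (2), $\bar v^0\le(d/\delta)x_0$. Lemmas 1 and 3, together with (4) and (5), give $\Psi_0\le6(d/\delta)\mathrm{OPT}$.

The sequence $\Psi_t$ is nonincreasing. Hence at most $\ell/(a\delta)\le\delta T$ steps have $\Psi_{t+1}<(1-a\delta)\Psi_t$. In every other step, Lemma 3 gives $\langle q^{t+1},v^t\rangle\ge(1-3\delta)\Psi_t$. Using (4) and (5) at $x_{t+1}$, and then (8),
$$
\begin{aligned}
F(x_{t+1})-F(x_t)&\ge\frac{1-2\delta}T\langle\nabla F(x_{t+1}),\bar v^t\rangle\\
&\ge\frac{1-2\delta}{T}\cdot\frac{(1-3\delta)\Psi_t-\epsilon_1}{1+\delta}
\ge\frac{(1-11\delta)\mathrm{OPT}-F(x_t)}T.
\end{aligned}
$$
No step decreases $F$. Therefore
$$F(x_T)\ge(1-11\delta)(1-e^{\delta-1})\mathrm{OPT}\ge(1-1/e-12\delta)\mathrm{OPT}.\qquad\square$$

### B.2 Non-monotone Functions over the Box

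We adapt the simultaneous double greedy of Chen et al. (2019). The repair of inconsistent estimates and the telescoping of errors follow Jiang et al. (2026).

Set $\gamma=\delta^2$, $T=\lceil\delta^{-2}\rceil$, $s=(1-2\delta)/T$ and $\eta=\delta\epsilon\gamma s/d$. Choose $\Gamma$ so that $W\le\delta\epsilon\gamma s/\sqrt d$. Only level $L=1$ is used.

**Algorithm 2.** Start from $x_0=\delta\mathbf 1$ and $y_0=(1-\delta)\mathbf 1$. For $t=0,\dots,T-1$:

1. Request $(\gamma,\eta,W)$-estimates $g$ on $[x_t,x_t+\gamma s\mathbf 1]$ and $g'$ on $[y_t-\gamma s\mathbf 1,y_t]$.
2. Set $\hat u=g/(\gamma s)$ and $\hat v=(-g'/(\gamma s))\vee(-\hat u)$.
3. Set $\tilde p_i=(\hat u_i)_+/((\hat u_i)_++(\hat v_i)_+)$, with $0/0=1/2$. Clip it to $[\gamma,1-\gamma]$ to obtain $p_i$.
4. Set $x_{t+1}=x_t+sp$ and $y_{t+1}=y_t-s(\mathbf 1-p)$.

Return $x_T=y_T$.

Let $u_t=\nabla F(x_t)$ and $v_t=-\nabla F(y_t)$. Both are nonincreasing in $t$, and $u_t+v_t\ge0$. The vector $M=u_0\vee v_0$ bounds the absolute partial derivatives on $[x_0,y_0]$.

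Lower to zero the coordinates of $x_0$ on which $u_0$ is positive. Lemma 1 then gives $\delta\|(u_0)_+\|_1\le\mathrm{OPT}$. The symmetric bound holds for $v_0$, so $\|M\|_1\le2\,\mathrm{OPT}/\delta$.

By clipping, the requested boxes lie in $[x_t,x_{t+1}]$ and $[y_{t+1},y_t]$. Definition 1 and $v_t=v_t\vee(-u_t)$ therefore give $\|\hat u-u_t\|_1+\|\hat v-v_t\|_1=O(E_t)$, where
$$E_t=\|u_t-u_{t+1}\|_1+\|v_t-v_{t+1}\|_1+\gamma\|M\|_1+\delta\epsilon.$$

For scalars, let $\psi(u,v,p)=pu+(1-p)v-2\max\{pv_+,(1-p)u_+\}$. Then $\psi(\hat u_i,\hat v_i,\tilde p_i)\ge0$. Indeed, it equals $(\hat u_i-\hat v_i)^2/(\hat u_i+\hat v_i)$ if both entries are positive, and $\max\{\hat u_i,\hat v_i\}\ge0$ otherwise. The function $\psi$ is $3$-Lipschitz in $u$ and in $v$, and $4\max\{|u|,|v|\}$-Lipschitz in $p$. Hence $\sum_i\psi(u_{t,i},v_{t,i},p_i)\ge-O(E_t)$.

Let $o_t=(x^*\vee x_t)\wedge y_t$. From $o_t$ to $o_{t+1}$, coordinate $i$ rises by at most $sp_i$ or falls by at most $s(1-p_i)$. Along this segment, $-v_t\le\nabla F\le u_t$. Thus
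$$F(o_t)-F(o_{t+1})\le s\sum_i\max\{p_i(v_{t,i})_+,(1-p_i)(u_{t,i})_+\}.$$
By Lemma 1, $F(x_t)+F(y_t)$ rises by at least $s\langle u_{t+1},p\rangle+s\langle v_{t+1},\mathbf 1-p\rangle$. The potential $F(x_t)+F(y_t)+2F(o_t)$ therefore falls by at most $O(sE_t)$.

Telescoping gives $\sum_tsE_t\le(4s+\gamma)\|M\|_1+\delta\epsilon=O(\delta)\mathrm{OPT}$. Finally, $o_T=x_T=y_T$, and $F(o_0)\ge(1-2\delta)\mathrm{OPT}$ by Lemma 1. Hence $4F(x_T)\ge(2-O(\delta))\mathrm{OPT}$. $\square$

## C Detailed Proofs for Section 4

### C.1 Quantum Zero-Order Algorithm

The following inequality is the reason that coherence certifies a phase.

**Lemma 4.** *Let $Z$ be a real random variable with $|Z|\le1/2$, and let $K$ be a positive integer. Put $\chi=\mathbb Ee^{\mathrm iZ}$ and $V=K\operatorname{Var}Z$. Then*
$$|\chi^K-e^{\mathrm iK\mathbb EZ}|\le\min\{2,V/2\}\le3(1-|\chi|^K).$$

*Proof.* Taylor's theorem gives $|\chi-e^{\mathrm i\mathbb EZ}|\le\operatorname{Var}Z/2$, which implies the first inequality. For an independent copy $Z'$,
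$$|\chi|^2=\mathbb E\cos(Z-Z')\le1-\tfrac13\mathbb E(Z-Z')^2=1-\tfrac23\operatorname{Var}Z.$$
Thus $|\chi|^K\le e^{-V/3}$. The function $3(1-e^{-V/3})$ is increasing and concave, vanishes at $0$, and exceeds $2$ at $V=4$. This gives the second inequality. $\square$

We first estimate differences of a known magnitude $\lambda$. This step does not use submodularity.

**Lemma 5.** *Let $f:\{0,1\}^m\to\mathbb R$ have an oracle with bias $\beta$ and noise $\sigma$. Let $A\subseteq[m]$, $\lambda>0$, $\beta'\ge0$ and $\gamma,p\in(0,1)$ be given. Suppose that some unknown $R\subseteq A$ satisfies*
$$\|\Delta_jf\|_\infty\le\lambda\quad(j\in R),\qquad\sum_{j\in A\setminus R}\|\Delta_jf\|_\infty^2\le\beta'^2.$$
*Then, with probability at least $1-p$, a quantum algorithm estimates $\mu_j=\mathbb E\Delta_jf$ within $\gamma\lambda$ for all but $C_1\beta^2\log(2m)/(\gamma\lambda)^2$ indices $j\in R$, where $C_1$ is an absolute constant. It uses*
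$$\big(1+(\sigma+\beta+\beta')/\lambda\big)\cdot\mathrm{poly}(1/\gamma,\log(2m/p))$$
*queries.*

The number of exceptions does not depend on $\beta'$. This will keep errors from compounding across magnitudes.

*Proof.* Write $h=\mathbb EY=f+e$, where $\|e\|_\infty\le\beta$. Set
$$\kappa=\gamma/72,\qquad t=\kappa/\lambda,\qquad K=\lceil2t(\lambda+2\beta)\rceil,\qquad r_*=\lceil\log_2m\rceil.$$
A random restriction $\pi:\{0,1\}^m\to\{0,1\}^m$ keeps each coordinate independently with probability $1/2$, and otherwise fixes it to a uniform bit.

**Algorithm 3.** Set $A_0=A$. In round $r=0,\dots,r_*$, put $\tau_r=2^{r-r_*-1}$ and $N=N_{A_r,\tau_r}$. For independent restrictions $\pi_1,\dots,\pi_K$, define
$$\Phi(y)=\frac tK\sum_{k=1}^K(Nh)(\pi_ky),\qquad z_j=\mathbb E_{\pi_1,\dots,\pi_K}\mathbb E_y\exp(\mathrm i\Delta_j\Phi(y)).$$

1. Obtain $\hat z_j$ with $|\hat z_j-z_j|\le\kappa^2$ for all $j\in A_r$.
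2. Accept $j$ if $\operatorname{Re}\hat z_j\ge1-4\kappa^2$, and output $\hat\mu_j=2\operatorname{Im}\hat z_j/(t(1-\tau_r))$.
3. Let $A_{r+1}$ consist of the indices in $A_r$ that were not accepted.

Output zero for indices that are never accepted. We first assume that step 1 succeeds, and then implement it.

**Accepted estimates are accurate.** Let $N'=N_{[m],1/2}$. Call $j$ *clean* in round $r$ if $\|\Delta_jN'Ne\|_2\le\kappa\lambda$. By Lemma 2, at most $2\beta^2/(\kappa\lambda)^2$ indices are not clean.

Fix a clean $j\in A_r\cap R$. For fixed $y$, the quantity $\Delta_j\Phi(y)$ is a sum of $K$ independent copies of
$$Z=\frac tK\Delta_j((Nh)\circ\pi)(y).$$
Here $|Z|\le t(\lambda+2\beta)/K\le1/2$. Define $\chi(y)$ and $V(y)$ as in Lemma 4, so that $z_j=\mathbb E_y\chi(y)^K$.

We have $K\mathbb E_\pi Z=X(y)+X'(y)$, where $X=t\Delta_jN'Nf$ and $X'=t\Delta_jN'Ne$. Since $X=\frac{t(1-\tau_r)}2N'N\Delta_jf$,
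$$|X|\le\kappa/2,\qquad\mathbb EX=t(1-\tau_r)\mu_j/2,\qquad\mathbb E|X'|\le\kappa^2.$$
It follows that
$$\big|\mathbb E\exp(\mathrm i(X+X'))-1-\mathrm i\mathbb EX\big|\le2\kappa^2.\tag{9}$$
Average Lemma 4 over $y$ and use $|z_j|\le\mathbb E_y|\chi(y)|^K$. With (9), this gives
$$|z_j-1-\mathrm i\mathbb EX|\le2\kappa^2+3(1-|z_j|).$$
If $j$ is accepted, then $|z_j|\ge1-5\kappa^2$. Hence $|\operatorname{Im}\hat z_j-\mathbb EX|\le18\kappa^2$, and $|\hat\mu_j-\mu_j|\le72\kappa\lambda=\gamma\lambda$.

**Few indices are rejected.** For the same $j$, the restriction keeps coordinate $j$ with probability $1/2$, and $\pi y$ is uniform when $y$ is. Thus
$$\mathbb E_yV\le\frac{t^2}{2K}\|\Delta_jNh\|_2^2\le t^2\big(\lambda^2+\|\Delta_jNe\|_2^2\big).$$
If $\|\Delta_jNe\|_2\le\lambda$, then Lemma 4 and (9) give $\operatorname{Re}z_j\ge1-3\kappa^2$, so $j$ is accepted. Lemma 2 now yields
$$|A_{r+1}\cap R|\le\frac{\beta^2}{\tau_r\lambda^2}+\frac{2\beta^2}{\kappa^2\lambda^2}.\tag{10}$$
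An inaccurate index in $R$ is either unclean in some round or never accepted. Since $\tau_{r_*}=1/2$, the stated bound on exceptions follows.

**Smoothing adds little variance.** Fix $u\in\{0,1\}^m$, and draw $u'$ by the resampling that defines $N$. Each coordinate in $A_r$ flips with probability $\tau_r/2$. The Efron–Stein inequality gives
$$\operatorname{Var}f(u')\le\frac{\tau_r}2\big(\lambda^2|A_r\cap R|+\beta'^2\big)\le\lambda^2+2\beta^2/\kappa^2+\beta'^2.$$
For $r=0$ this uses $\tau_0\le1/(2m)$. For $r>0$ it uses (10) from the preceding round. Consequently, the sample $Y(u')$ has mean $Nh(u)$ and variance at most
$$S^2:=\sigma^2+2\lambda^2+6\beta^2/\kappa^2+2\beta'^2,$$
uniformly in $u$ and $r$.

**Implementing step 1.** Draw the restrictions classically and put $\nu=\kappa^2/24$. The following subroutine estimates $\Phi(y)$ on input $y$.

For each $k$, take and store one sample $c_k$ as above, with $u=\pi_ky$. Let $D$ be a fresh such sample for a uniform $k$, minus $c_k$. Given the stored values,
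$$\mathbb ED=\Phi(y)/t-\frac1K\sum_kc_k.$$
The conditional second moment of $D$ has expectation at most $2S^2$. It is therefore at most $20S^2$ with probability at least $9/10$. Quantum mean estimation now finds $\Phi(y)$ within $\nu$, with overall probability at least $3/5$, using $O(K+tS/\nu)$ queries. A median of $O(\log(1/\nu))$ independent runs reduces the failure probability to $\nu^2$.

Run this subroutine coherently, apply its output as a phase, and undo it. On input $|y\rangle$, the result is within $3\nu$ in norm of $\exp(\mathrm i\Phi(y))|y\rangle$ with clean workspace. The errors for distinct $y$ are orthogonal. We thus prepare, within $3\nu$, the state
$$2^{-m/2}\sum_y\exp(\mathrm i\Phi(y))|y\rangle.$$

In this state, the Pauli $X$ and $Y$ expectations of qubit $j$ are the real and imaginary parts of $\mathbb E_y\exp(\mathrm i\Delta_j\Phi(y))$. The preparation error changes each by at most $6\nu=\kappa^2/4$. Prepare $O(\kappa^{-4}\log(2m/p))$ copies with fresh restrictions. Measure all qubits in the $X$ basis on half of the copies, and in the $Y$ basis on the rest. By Hoeffding's inequality, step 1 fails with probability at most $p/(r_*+1)$, given that the earlier rounds succeeded. A union bound over the rounds completes the proof. $\square$

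*Proof of Theorem 2.* Rescale the box by setting $H(u)=F(x+r\odot u)$ for $u\in[0,1]^m$. Let $J$ be the least positive integer with $2JB2^{-J}\le\eta$. Put $\omega=1/(2J)$ and $\lambda_k=2^{-k}B$. Then $J=O(\log(2B/\eta))$, and $\lambda_k\ge\eta/(2J)$ for $k<J$.

For $k=0,\dots,J-1$, define two functions on $\{0,1\}^m$ by
$$f_k^-(y)=H(\omega(k\mathbf 1+y)),\qquad f_k^+(y)=H(\omega((2J-1-k)\mathbf 1+y)).$$
Their domains move inward from opposite corners of the box. Write $\mu^\pm_{k,j}=\mathbb E\Delta_jf_k^\pm$. Each $\mu^\pm_{k,j}/\omega$ lies in $[\partial_jH(\mathbf 1),\partial_jH(0)]$, so it is an admissible $\xi_j$ in Definition 1. Diminishing returns also gives
$$\mu^+_{k,j}\le\Delta_jf_{k'}^\pm(y)\le\mu^-_{k,j}\qquad\text{for all }k'>k\text{ and all }y.\tag{11}$$

Initially all coordinates are active. At stage $k$, apply Lemma 5 to both $f_k^\pm$ on the active set. Use magnitude $\lambda_k$, accuracy $\gamma/8$, failure probability $p/(2J)$, and
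$$\beta'^2=128C_1J\beta^2\log(2m)/\gamma^2.$$
Clip the estimates to $[-\lambda_k,\lambda_k]$. If an estimate $\hat\mu$ for $j$ has $|\hat\mu|\ge\lambda_k/4$, set $g_j=\hat\mu/\omega$ and deactivate $j$. Set $g_j=0$ for coordinates that survive every stage.

Call $j$ *spoiled* at the first stage $k$, if any, at which one of its estimates has error above $\gamma\lambda_k/8$. Suppose $j$ is active at stage $k$ and was not spoiled earlier. We claim that all its differences at stages $k,k+1,\dots$ have absolute value at most $\lambda_k$. For $k=0$, this follows from $0\le H\le B$. For $k>0$, survival implies $|\mu^\pm_{k-1,j}|\le3\lambda_{k-1}/8\le\lambda_k$, and (11) applies.

Take $R$ to be the active coordinates that were not spoiled earlier. Clipping does not increase their errors. When both calls succeed, at most $\beta'^2/(J\lambda_k^2)$ coordinates are spoiled at stage $k$. All their later differences remain bounded by $\lambda_k$. By induction, the hypothesis of Lemma 5 holds at every stage, and all calls succeed with probability at least $1-p$. There are then three cases.

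- If $j$ is deactivated at stage $k$ without being spoiled, the corresponding mean $\mu$ has $|\mu|\ge\lambda_k/8$. With $\xi_j=\mu/\omega$, we get $|g_j-\xi_j|\le\gamma|\xi_j|$.
- If $j$ survives without being spoiled, take $\xi_j=\mu^-_{J-1,j}/\omega$. Then $|g_j-\xi_j|\le\lambda_J/\omega\le\eta$.
- If $j$ is spoiled at stage $k$, take $\xi_j=\mu^-_{k,j}/\omega$. Then $|g_j-\xi_j|\le w_j:=2\lambda_k/\omega$.

Set $w_j=0$ in the first two cases. Then $\|w\|_2\le4J\beta'=\tilde O(\beta)$. Each of the $2J$ calls costs $\tilde O(1+(\sigma+\beta)/\eta)$ queries. $\square$

*Proof of Theorem 3.* Under the hypothesis of Theorem 1 we have $L_*\le2+\sqrt d$, so there are at most $6\Gamma d$ requests. Answer each by Theorem 2 with $p=1/(120\Gamma d)$. All requests have $\gamma\ge1/\Gamma$ and $\eta\ge\epsilon/(\Gamma d)$, so a single value $W=\tilde O(\beta)$ serves for all of them. Choose $\Gamma'$ so that $W\le\epsilon/(\Gamma\sqrt d)$.

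The total failure probability is at most $1/10$. The number of queries is
$$\sum_L\tilde O\Big(L\Big(1+\frac{d(\sigma+\beta)}{\epsilon L}\Big)\Big)=\tilde O\Big(L_*+\frac{d(\sigma+\beta)}\epsilon\Big)=\tilde O\Big(1+\frac{d(\sigma+\beta)}\epsilon\Big).\qquad\square$$

*Proof of Corollary 1.* Put $\zeta'=\zeta/4$ and $s=\min\{1,\zeta'/(L_1\sqrt d)\}$. Choose a cube of side $s$ inside $[0,1]^d$ that contains $x$. Apply Theorem 2 with $\gamma=\zeta'/(L_0+\zeta')$ and $\eta=\min\{B,\zeta's/\sqrt d\}$.

Both $\xi/s$ and $\nabla F(x)$ lie between the corner gradients, so $\|\xi/s-\nabla F(x)\|_2\le\zeta'$. The bias hypothesis gives $W\le\zeta's$. Each of the three error terms in Definition 1 therefore adds at most $\zeta'$ to the error of $g/s$. $\square$

### C.2 Classical Zero-Order Algorithm

*Proof of Theorem 4.* We replace Lemma 5. Draw uniform $y,y'$ that agree outside $A$ and are independent on $A$. For $j\in A$, the variable $2(2y_j-1)(Y(y)-Y(y'))$ has mean $\mathbb E\Delta_jh$. By Efron–Stein, conditioned on the coordinates outside $A$, its second moment is $O(m\lambda^2+\beta'^2+\beta^2+\sigma^2)$.

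Coordinatewise medians of means estimate all these means within $\gamma\lambda/2$, using $\tilde O(m+(\sigma+\beta+\beta')^2/\lambda^2)$ queries. Parseval gives $\sum_j(\mathbb E\Delta_je)^2\le4\beta^2$. Hence at most $16\beta^2/(\gamma\lambda)^2$ indices have total error above $\gamma\lambda$. The proof of Theorem 2 now gives the first claim.

Summing over the requests of Theorem 1 gives $\tilde O(d+d^2(\sigma+\beta)^2/\epsilon^2)$ queries. Finally, $d^2\beta^2/\epsilon^2\le d$. $\square$

## D Detailed Proofs for Section 5

We use Assouad's reduction to neighboring instances, in the style of Shamir (2013), and the hybrid argument of Bennett et al. (1997). The role of Hellinger distance follows Belovs (2019), and the purification of a random table follows Zhandry (2019).

**Instances.** Let $k=\lfloor d/2\rfloor$ and $A=100\epsilon$. Name $2k$ of the coordinates $x_{i,0},x_{i,1}$ for $i\in[k]$. For $s\in\{0,1\}^k$ with complement $\bar s$, put $u_s(x)=\frac1k\sum_ix_{i,s_i}$.

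- For (M), take $F_s=Au_s$, with constraints $x_{i,0}+x_{i,1}\le1$.
- For (U), take $F_s=Au_s(1-u_{\bar s})$.

These functions are DR-submodular, take values in $[0,A]$, and have $\mathrm{OPT}=A$.

Define the score of $x$ as $(1+u_s(x)-u_{\bar s}(x))/2$. On the feasible set it is at least $F_s/A$ in (M), and at least $\sqrt{F_s/A}$ in (U). Every output satisfying (1) therefore has score at least $0.61$. The expected score of a correct algorithm is at least $0.549$.

The score is the expected fraction of correct bits when $s_i$ is guessed to be $1$ with probability $(1+x_{i,1}-x_{i,0})/2$. Average over uniform $s$ and $i$. It follows that some $s,s'$ differing in one bit give output distributions at total variation distance at least $0.098$. In particular, at least one query is needed. Such a pair satisfies $\|F_s-F_{s'}\|_\infty\le2A/k$.

**Oracles.** Let $M$ be the quadratic B-spline:
$$M(z)=\tfrac34-z^2\quad(|z|\le\tfrac12),\qquad M(z)=\tfrac12\big(\tfrac32-|z|\big)_+^2\quad(|z|\ge\tfrac12).$$
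It satisfies $\sum_{n\in\mathbb Z}M(z-n)=1$ and $\sum_{n\in\mathbb Z}nM(z-n)=z$. For a mesh $h>0$, let $p_{s,x}$ give the value $hn$ probability $M(F_s(x)/h-n)$. This distribution has mean $F_s(x)$ and is supported within $3h/2$ of it.

Put $|\varphi_{s,x}\rangle=\sum_y\sqrt{p_{s,x}(y)}|y\rangle$. The function $\sqrt M$ is $1$-Lipschitz, and at most three of its integer translates are nonzero at any point. Hence neighboring instances satisfy
$$\|\varphi_{s,x}-\varphi_{s',x}\|\le\theta:=4A/(kh).$$
Let $R_{s,x}$ be the reflection that exchanges $\varphi_{s,x}$ with a blank state orthogonal to all answers. Then $\|R_{s,x}-R_{s',x}\|\le2\sqrt2\,\theta\le3\theta$.

*Proof of part 1.* We may assume $\sigma+\beta>0$. Take $h=\max\{\sigma,\beta\}/2$.

If $\sigma\ge\beta$, then $\sum_x|x\rangle\langle x|\otimes R_{s,x}$ is a valid unbiased oracle. After $Q$ queries, the states for $s$ and $s'$ differ by at most $3Q\theta$.

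If $\beta>\sigma$, draw a table with independent entries $Y_x\sim p_{s,x}$, and give the algorithm its XOR oracle. Every table is a valid deterministic oracle. Purify the table as $\bigotimes_x|\varphi_{s,x}\rangle$, and change basis in register $x$ by $R_{s,x}$. This does not affect the output distribution, and the initial state is now independent of $s$.

A query becomes $\sum_x|x\rangle\langle x|\otimes R_{s,x}O_xR_{s,x}$, where $O_x$ is the fixed operation that XORs table register $x$ into the answer register. These operators for $s$ and $s'$ differ by at most $6\theta$. In both cases $6Q\theta\ge0.098$, so $Q=\Omega(d(\sigma+\beta)/\epsilon)$. $\square$

*Proof of part 2.* For $\sigma>0$, take $h=\sigma/2$ and answer with fresh samples. At every query, the answer distributions for $s$ and $s'$ have Hellinger affinity at least $1-\theta^2/2$. By induction, the transcripts have affinity at least $1-Q\theta^2/2$. Their total variation distance is thus at most $\theta\sqrt Q$, which gives $Q=\Omega(d^2\sigma^2/\epsilon^2)$.

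For the second bound, use the oracles of part 1. Their answers take at most $A/h+4$ values. With its coins fixed, a classical algorithm has at most $(A/h+4)^Q$ possible outputs. By Hoeffding's inequality, each output has score at least $0.61$ for at most an $e^{-0.024k}$ fraction of the strings $s$. Hence $(A/h+4)^Qe^{-0.024k}\ge9/10$. Together with $Q\ge1$, this proves the claim. $\square$

*Proof of part 3.* We hide the instance inside the bias, as in Horel & Singer (2016). The function $\bar u=(u_s+u_{\bar s})/2$ does not depend on $s$. Let $F_0=A\bar u$ in (M), and $F_0=A\bar u(1-\bar u)$ in (U). Then $|F_s-F_0|\le2A|u_s-\bar u|$.

Let the oracle return $F_0(x)$ whenever this is within $\beta$ of $F_s(x)$, and $F_s(x)$ otherwise. For fixed $x$ and uniform $s$, Hoeffding's inequality shows that it differs from $F_0$ with probability at most
$$p_0=2\exp\big(-k\beta^2/(2A^2)\big).$$
By the hybrid argument, the final state is on average within $2Q\sqrt{p_0}$ of the state obtained with $F_0$. The latter gives expected score $1/2$. Therefore $2Q\sqrt{p_0}\ge0.049$, and $Q=\Omega(\exp(k\beta^2/(4A^2)))$. $\square$
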